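\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Db}{\bar{D}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Lottery Tickets for Consensus: A sharp spectral trade-off for network pruning with Metropolis-Hastings weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of deleting edges from a connected undirected network without slowing down consensus, when the mixing weights are recomputed from the remaining degrees by the Metropolis-Hastings rule. A pruned network is called a $c$-ticket if its Metropolis-Hastings Laplacian is at least $c$ times the original one in the semidefinite order. We prove that, for every $c<1/2$, every network on $n$ nodes has a $c$-ticket with $\mathcal{O}_c(n)$ edges. In particular, linearly many edges always retain almost half of the second smallest Laplacian eigenvalue. For $c>1/2$, tickets of linear size need not exist, and we determine the exact exponent with which their worst-case average degree grows in that of the network. For regular networks the transition occurs at $2\sqrt2-2$. We also give a randomized decentralized protocol that finds such tickets with high probability, with an additional factor $\mathcal{O}(\log n)$ in the number of edges. It measures the disagreement of an auxiliary noisy consensus iteration, probes the full network $\mathcal{O}(\log n)$ times, and needs no connectivity assumption on the pruned graphs. Communication bounds for consensus and for smooth strongly convex optimization follow. The lower bounds concern the semidefinite order and not the spectral gap alone.
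\end{abstract}

\section{Introduction}
In decentralized optimization, the $n$ nodes of a network $G$ cooperate to solve
\begin{equation}\label{prob}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ knows $f_i$ and messages travel along the edges of $G$. The consensus problem of averaging $n$ vectors is a special case. Most methods repeatedly multiply by a mixing matrix. A standard choice is the Metropolis-Hastings matrix, in which an edge between nodes of degrees $D_i$ and $D_j$ has weight $1/(1+\max\{D_i,D_j\})$ \cite{XBK,NOR}. These weights need no design phase, and a comparison of degrees restores them after any change of topology. Each multiplication sends a vector across every edge, which is expensive in a dense network.

Shah, Berahas and Bollapragada \cite{SBB} proposed to prune edges according to the disagreement between their endpoints and to recompute the weights on the remaining graph. On Erd\H{o}s-R\'enyi graphs, they observed that about half of the edges can be removed with little effect on the spectral gap. They also drew an analogy with the lottery ticket hypothesis for neural networks \cite{FC}. Their convergence theory assumes that unions of the pruned graphs are connected, and their argument for communication savings assumes that pruning preserves the gap. This leaves two questions. How far can an arbitrary network be pruned before its Metropolis-Hastings matrix deteriorates? Can the nodes find the right edges by observing disagreement?

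Spectral sparsification does not settle these questions, because it chooses the weights of the retained edges. Here the weights are forced, and keeping one edge can weaken all the edges next to it. For example, take a clique on $n/2$ nodes and attach $n/2$ leaves to one of its nodes $o$. The second smallest eigenvalue of the Metropolis-Hastings Laplacian is at least $1/n$. A connected subgraph keeps all the leaves, so if it keeps $k$ clique edges at $o$, a nearly balanced cut has weight at most $2k/n$ and the eigenvalue is $\mathcal{O}(k/n^2)$. Sampling by effective resistance \cite{SS} keeps $k=\mathcal{O}(\log n)$ of these edges and loses a factor of order $n/\log n$. Node $o$ must therefore keep many redundant edges. These edges raise the degrees of its neighbors, which may then have to keep more edges of their own. We determine how far this cascade can spread.

\subsection{Contributions}
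Call a spanning subgraph a \emph{$c$-ticket} if its own Metropolis-Hastings Laplacian is at least $c$ times that of $G$ in the semidefinite order. The results are expressed through the function
\begin{equation}\label{phi}
\varphi(p):=\sup_{0<y\le1}\frac{1+y^{p-1}}{1+y^p},\qquad p\ge1,
\end{equation}
which decreases from $2$ to $1$. For $c\in[1/2,1)$, let $p_c$ solve $c\,\varphi(p_c)=1$. All networks are simple, undirected and connected.
\begin{itemize}
\item We show that every network has a $(1/2-\ep)$-ticket with $\mathcal{O}(n/\ep^3)$ edges (Theorem~\ref{thm.upper}). This is an existence result.

\item We determine the trade-off for all $c<1$ (Corollary~\ref{cor.exact}). Among networks of average degree at most $D$, the worst-case average degree of a sparsest $c$-ticket is as follows, for fixed $c$ and $D\to\infty$:
\[
\begin{array}{l|c|c|c}
 & \text{threshold } c^* & c<c^* & c^*\le c<1\\ \hline
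\text{all networks} & 1/2 & \Theta(1) & D^{\,1-1/p_c+o(1)}\\
\text{regular networks} & 2\sqrt2-2\approx0.83 & \Theta(1) & D^{\,1-2/p_c+o(1)}
\end{array}
\]
There is no such transition when the weights are free, since bounded average degree then suffices for every $c<1$ \cite{BSS}.

\item We give a cyclic decentralized protocol, for synchronous nodes that know $n$, which attains the upper bounds up to a factor $\mathcal{O}(\log n)$ with high probability (Theorem~\ref{thm.protocol}). Let $m$ be the number of edges and $\lambda$ the second smallest Laplacian eigenvalue. The resulting consensus method sends $\widetilde{\mathcal{O}}(dn/\lambda+m)$ scalars, including all probes, compared with order $dm/\lambda$ for lazy Metropolis-Hastings averaging on $G$. An analogous bound holds for smooth strongly convex instances of \eqref{prob} (Corollaries~\ref{cor.cons} and~\ref{cor.opt}).
\end{itemize}

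\subsection{Literature Review}
The usual guarantees for gradient tracking \cite{NOS} and for accelerated decentralized methods \cite{Scaman,KSR} depend on the network through the spectrum of the mixing matrix; see \cite{NOR} for a survey. Randomized gossip \cite{BGPS} activates few edges at a time, and the edges can be selected by disagreement \cite{GGE} or by effective resistance \cite{Can}. These methods do not produce a fixed sparse network. The closest work is \cite{SBB}, from which we take the pruning model and the alternation between averaging and probing. Our sampling rule is different, and we make no claim about the softmax rule used there.

Spectral sparsifiers were introduced by Spielman and Teng \cite{ST}. With free weights, $\mathcal{O}(n/\ep^2)$ edges approximate any Laplacian within a factor $1\pm\ep$ \cite{BSS}. There are variants that preserve weighted degrees \cite{Chu}, that are computed distributively \cite{KX}, and that target diffusion trajectories \cite{Fitz}. Results without free weights keep a common weight on all edges. They require uniformly small effective resistances \cite{MSS} or a dense regular expander \cite{Becchetti}, lose a factor that depends on the density \cite{AGM}, or allow an additive error \cite{BST}. A lottery ticket hypothesis for graph learning is studied empirically in \cite{TP}. We know of no earlier linear-size guarantee on arbitrary graphs when the Metropolis-Hastings weights are recomputed after pruning.

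Several of our tools are known. Sampling by effective resistance is due to \cite{SS}. We round with a theorem of Kyng, Luh and Song \cite{KLS}, which builds on \cite{MSS}, and control degrees through a signless Laplacian as in \cite{BST}. The protocol uses the chain of regularized sparsifiers of \cite{KLMMS} and the relation between noisy consensus and the inverse Laplacian \cite{XBK}. The new ingredients are the self-consistent degree budgets, the sharp bound on their size, and the matching lower bound.

\subsection{Organization}
Section~\ref{sec.prune} presents the network model and the pruning protocol, and proves the upper and lower bounds. Section~\ref{sec.adapt} describes the adaptive algorithm and derives its consequences for consensus and optimization. Section~\ref{sec.conc} concludes with open problems.

\subsection{Notation}
Norms without a subscript are Euclidean for vectors and spectral for matrices. We write $e_i$ for the $i$th coordinate vector, $1_n$ for the vector of ones, $M^+$ for the pseudoinverse, and $M\succeq M'$ if $M-M'$ is positive semidefinite. Inequalities between vectors hold entrywise. For an edge $e=\{i,j\}$, we set $b_e:=e_i-e_j$ with an arbitrary orientation. The stacked vector of the estimates $x_i\in\R^d$ is $\x$, and $\bar\x$ stacks $n$ copies of their average. The letter $C$ denotes an absolute constant, and $\widetilde{\mathcal{O}}$ hides logarithmic factors in $n$ and in the accuracy.

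\section{Pruning with Metropolis-Hastings Weights}\label{sec.prune}
This section defines tickets, describes how to choose the probability of retaining each edge, and shows that this choice has the optimal worst-case exponent.

\subsection{Network Model}
\begin{assumption}[Reference graph]\label{as.graph}
$G=(V,E)$ is a static, simple, undirected and connected graph with $n\ge2$ nodes and $m$ edges.
\end{assumption}
Let $D_i$ be the degree of node $i$ and $\Db:=2m/n$. The Metropolis-Hastings weights, Laplacian and mixing matrix are
\[
w_e=w_{ij}:=\frac{1}{1+\max\{D_i,D_j\}},\qquad L_G:=\sum_{e\in E}w_eb_eb_e^T,\qquad Q_G:=I-L_G .
\]
For a spanning subgraph $H$, the quantities $D_i^H$, $w_e^H$, $L_H$ and $Q_H$ are defined in the same way \emph{from the degrees in $H$}. The weights at any node sum to less than one, so $0\preceq L_H\preceq2I$. Let $\lambda(H)$ be the second smallest eigenvalue of $L_H$, and abbreviate $L:=L_G$ and $\lambda:=\lambda(G)$.

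We have $n^{-3}\le\lambda\le1$. The upper bound follows from $\operatorname{tr}L\le n-1$. For the lower bound, a unit vector orthogonal to $1_n$ has two entries that differ by at least $n^{-1/2}$. The corresponding nodes are joined by a path of fewer than $n$ edges of weight at least $1/n$, and the Cauchy-Schwarz inequality applies.

The \emph{leverage} of an edge is $\ell_e:=w_eb_e^TL^+b_e$. The matrices $w_eL^{+/2}b_eb_e^TL^{+/2}$ sum to a projection of rank $n-1$, and $\|L^+\|=1/\lambda$. Hence
\begin{equation}\label{lev}
\ell_e\le1,\qquad \sum_{e\in E}\ell_e=n-1,\qquad \ell_e\le 2w_e/\lambda .
\end{equation}

\begin{definition}
Let $c\in(0,1)$. A spanning subgraph $H$ of $G$ is a \emph{$c$-ticket} if $L_H\succeq cL_G$. For $D\ge1$, let $K(c,D)$ be the supremum, over graphs that satisfy Assumption~\ref{as.graph} and $\Db\le D$, of the least average degree of a $c$-ticket. Let $K_{\rm reg}(c,D)$ be the same supremum over regular graphs. The ticket itself need not be regular.
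\end{definition}

\begin{remark}
A $c$-ticket is connected, and its $k$th Laplacian eigenvalue is at least $c$ times that of $G$ for every $k$. The definition also has a dynamical meaning. For the consensus flow $\dot x=-Lx$, the accumulated squared error is $\int_0^\infty\|x(s)-\bar x\|^2ds=\frac12x(0)^TL^+x(0)$. Thus $H$ is a $c$-ticket if and only if, from every initial state, pruning multiplies this error by at most $1/c$.
\end{remark}

\subsection{Pruning Protocol}
The protocol assigns to each node a number $t_i$ that will bound its degree after pruning, up to a small error. A retained edge $\{i,j\}$ then has weight at least about $1/\max\{t_i,t_j\}$. To deliver a fraction $\theta$ of its original weight on average, it should be retained with probability about $\theta w_{ij}\max\{t_i,t_j\}$. These probabilities in turn determine the degrees, which leads to a fixed point problem.

Fix $p\ge1$ and $\ep\in(0,1)$, and set
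\begin{equation}\label{params}
\theta:=\frac{1-\ep/2}{\varphi(p)},\qquad\delta:=\frac\ep6 .
\end{equation}
Since $1\le\varphi(p)\le2$, these parameters satisfy
\begin{equation}\label{paramfacts}
1-\theta\ge1-\theta\varphi(p)=\frac\ep2,\qquad \frac{\theta}{1+\delta}\ge\frac15,\qquad \frac{\theta(1-2\delta)}{1+\delta}\ge\theta(1-3\delta)\ge\frac{1-\ep}{\varphi(p)} .
\end{equation}
Given edge scores $r_e\ge0$ and an oversampling factor $A\ge1$, define for $t\in\R^n_{\ge0}$ and $e=\{i,j\}$
\begin{equation}\label{F}
\pi_e(t):=\min\big\{1,\ Ar_e+\theta w_e\max\{t_i,t_j\}\big\},\qquad F_i(t):=A+\sum_{e\ni i}\pi_e(t).
\end{equation}
We call $t$ a \emph{budget} if $t\ge F(t)$. The map $F$ is monotone and is a $\theta$-contraction in the maximum norm. It therefore has a unique fixed point $t^*$, which is a budget.

\begin{algorithm}[ht]
\caption{\texttt{PRUNE}$(G,r,A,\theta)$}\label{alg.prune}
\begin{algorithmic}[1]
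\STATE Each node sets $t_i\leftarrow A+D_i$.
\FOR{$\lceil(\ln n)/(1-\theta)\rceil$ rounds}
\STATE Each node sends $t_i$ to its neighbors in $G$ and sets $t_i\leftarrow F_i(t)$.
\ENDFOR
\STATE Neighbors exchange the final values and retain each edge $e$ independently with probability $\pi_e:=\pi_e(t)$.
\end{algorithmic}
\textbf{Output:} The subgraph $H$ of retained edges and the probabilities $\pi_e$.
\end{algorithm}

The initial vector in Algorithm~\ref{alg.prune} is a budget within distance $n$ of $t^*$ in the maximum norm. By monotonicity every iterate is a budget, and by contraction the final one satisfies
\begin{equation}\label{approx}
t_i\le t_i^*+1\le2t_i^*\qquad\text{for all }i.
\end{equation}
The endpoints of an edge can carry out Line 5 by exchanging uniform numbers in $[0,1)$ and comparing their sum modulo one with $\pi_e$.

\subsection{Upper Bounds}
We begin with the properties of the function \eqref{phi}.

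\begin{lem}\label{lem.phi}
The function $\varphi$ is continuous and strictly decreasing on $[1,\infty)$, with $\varphi(1)=2$, $\varphi(2)=(1+\sqrt2)/2$ and $1<\varphi(p)\le1+1/p$. For all $a,b>0$,
\begin{equation}\label{key}
\max\{a,b\}\,(a^{p-1}+b^{p-1})\le\varphi(p)\,(a^p+b^p).
\end{equation}
\end{lem}
\begin{proof}
Inequality \eqref{key} is the definition with $y=\min\{a,b\}/\max\{a,b\}$. The ratio in \eqref{phi} equals $1+(1-y)/(y+y^{1-p})$. It is strictly decreasing in $p$ for $y\in(0,1)$, and it is at most $1+(1-y)y^{p-1}\le1+1/p$. For $p>1$, it extends continuously to $y=0$ and attains its maximum in $(0,1)$. This gives strict monotonicity, and continuity on $(1,\infty)$. Continuity at $p=1$ follows from monotonicity and the lower semicontinuity of a supremum of continuous functions. The values at $p=1$ and $p=2$ are obtained from $y\to0$ and $y=\sqrt2-1$, respectively.
\end{proof}

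The next lemma controls the cascade described in the introduction.

\begin{lem}\label{lem.budget}
Suppose that Assumption~\ref{as.graph} holds and that $r_e\le\beta\ell_e$ for all $e\in E$, where $\beta\ge1$. Then
\[
\frac1n\sum_it_i^*\le\frac{6\beta A}{\ep}(1+\Db)^{1-1/p},\qquad \max_it_i^*\le\frac{6\beta A}{\ep\lambda}.
\]
If $G$ is regular and $p\ge2$, then also $\frac1n\sum_it_i^*\le\frac{10\beta A}{\ep}(1+\Db)^{1-2/p}$.
\end{lem}
\begin{proof}
Write $t=t^*$, $\mu_i:=1+D_i$ and $h_i:=1+\sum_{e\ni i}\ell_e$. By \eqref{lev}, we have $h_i\le\mu_i$, $\sum_ih_i\le3n$ and $h_i\le1+2/\lambda\le3/\lambda$. The fixed point equation gives
\begin{equation}\label{sub}
t_i\le\beta Ah_i+\theta\sum_{j:\{i,j\}\in E}w_{ij}\max\{t_i,t_j\}.
\end{equation}
At a node with the largest $t_i$, this yields $(1-\theta)\max_it_i\le3\beta A/\lambda$. The bound on the maximum follows from \eqref{paramfacts}.

For the average, let $s_i:=t_i/\mu_i$ and $N:=(\sum_i\mu_is_i^p)^{1/p}$. Since $w_{ij}=1/\max\{\mu_i,\mu_j\}$, we have $w_{ij}\max\{t_i,t_j\}\le\max\{s_i,s_j\}$. Multiply \eqref{sub} by $s_i^{p-1}$ and sum over $i$. By H\"older's inequality and \eqref{key},
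\begin{align*}
N^p&\le\beta A\sum_ih_is_i^{p-1}+\theta\sum_{\{i,j\}\in E}\max\{s_i,s_j\}\big(s_i^{p-1}+s_j^{p-1}\big)\\
&\le\beta A\Big(\sum_i\mu_i^{1-p}h_i^p\Big)^{1/p}N^{p-1}+\theta\varphi(p)N^p .
\end{align*}
We solve for $N$, using $1-\theta\varphi(p)=\ep/2$, and apply H\"older's inequality again:
\begin{equation}\label{sumt}
\sum_it_i\le N\Big(\sum_i\mu_i\Big)^{1-1/p}\le\frac{2\beta A}{\ep}\Big(\sum_i\mu_i^{1-p}h_i^p\Big)^{1/p}\big(n(1+\Db)\big)^{1-1/p}.
\end{equation}
The general bound follows because $\sum_i\mu_i^{1-p}h_i^p\le\sum_ih_i\le3n$.

Now let $G$ be $D$-regular, so that $w_e=1/(D+1)$ and $b_e^TLb_e=2$ for every edge. The Cauchy-Schwarz inequality gives $4=\|b_e\|^4\le(b_e^TLb_e)(b_e^TL^+b_e)$, and hence $\ell_e\ge2/(D+1)$. The numbers $z_i:=\sum_{e\ni i}(\ell_e-2/(D+1))$ therefore lie in $[0,D]$, and by \eqref{lev}
\[
\sum_iz_i=2\Big(n-1-\frac{nD}{D+1}\Big)\le\frac{2n}{D+1}.
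\]
Since $h_i\le3+z_i$, for $p\ge2$ we obtain
\[
\|h\|_p\le3n^{1/p}+\big(2n(D+1)^{p-2}\big)^{1/p}\le5n^{1/p}(D+1)^{1-2/p}.
\]
In the regular case, the right-hand side of \eqref{sumt} equals $(2\beta A/\ep)\,n^{1-1/p}\|h\|_p$, which completes the proof.
\end{proof}

If a subgraph respects a budget, its Metropolis-Hastings weights dominate a multiple of the importance weights $w_e/\pi_e$. We denote the Laplacian of the latter by
\begin{equation}\label{Lt}
\Lt:=\sum_{e\in H}\frac{w_e}{\pi_e}\,b_eb_e^T .
\end{equation}

\begin{lem}\label{lem.weights}
Let $t$ be a budget and $\pi_e=\pi_e(t)$. Suppose that a spanning subgraph $H$ satisfies
\begin{equation}\label{deg}
D_i^H\le\sum_{e\ni i}\pi_e+\delta t_i\qquad\text{for all }i.
\end{equation}
Then $1+D_i^H\le(1+\delta)t_i$ for all $i$, and $L_H\succeq\frac{\theta}{1+\delta}\Lt$.
\end{lem}
\begin{proof}
The first claim follows from $1+\sum_{e\ni i}\pi_e\le F_i(t)\le t_i$. Let $e=\{i,j\}$ be an edge of $H$. If $\pi_e=1$, then $w_e^H\ge w_e=w_e/\pi_e$, since pruning does not increase degrees. Otherwise $\pi_e\ge\theta w_e\max\{t_i,t_j\}$, and
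\[
w_e^H\ge\frac{1}{(1+\delta)\max\{t_i,t_j\}}\ge\frac{\theta}{1+\delta}\cdot\frac{w_e}{\pi_e}.\qedhere
\]
\end{proof}

The last ingredient is the main theorem of \cite{KLS}.

\begin{lem}[Kyng, Luh and Song]\label{lem.kls}
Let $\xi_1,\dots,\xi_m$ be independent real random variables with finite support, and let $u_1,\dots,u_m$ be vectors of a common dimension. There are values $\hat\xi_e$ in the support of $\xi_e$ such that
\[
\Big\|\sum_e(\hat\xi_e-\mathbb{E}\xi_e)\,u_eu_e^T\Big\|\le4\,\Big\|\sum_e\operatorname{Var}(\xi_e)\,(u_eu_e^T)^2\Big\|^{1/2}.
\]
\end{lem}

We can now prove that sparse tickets exist.

\begin{thm}\label{thm.upper}
Suppose that Assumption~\ref{as.graph} holds, and let $p\ge1$ and $\ep\in(0,1)$. Then $G$ has a $\frac{1-\ep}{\varphi(p)}$-ticket $H$ with
\begin{equation}\label{main}
\frac1n\sum_iD_i^H\le\frac{C}{\ep^3}\,\Db^{\,1-1/p},\qquad\max_iD_i^H\le\frac{C}{\ep^3\lambda(G)} .
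\end{equation}
If $G$ is regular and $p\ge2$, the exponent $1-1/p$ can be replaced by $1-2/p$. In particular, every such $G$ has a $\frac{1-\ep}{2}$-ticket with at most $Cn/\ep^3$ edges.
\end{thm}
\begin{proof}
Take $r_e=\ell_e$ and $A=(12/\delta)^2$ in \eqref{F}, and let $t=t^*$ and $\pi_e=\pi_e(t)$. For $e=\{i,j\}$, let $\xi_e$ be a Bernoulli variable with mean $\pi_e$, and set
\[
u_e:=\begin{bmatrix}\sqrt{w_e/\pi_e}\;L^{+/2}b_e\\[2pt] e_i/\sqrt{t_i}+e_j/\sqrt{t_j}\end{bmatrix}\in\R^{2n}.
\]
If $\pi_e=1$, then $\operatorname{Var}(\xi_e)=0$. If $\pi_e<1$, then $\pi_e\ge A\ell_e$, and since $t_i,t_j\ge A$,
\[
\|u_e\|^2=\frac{\ell_e}{\pi_e}+\frac1{t_i}+\frac1{t_j}\le\frac3A .
\]

Consider the positive semidefinite matrix $\sum_e\pi_eu_eu_e^T$. Its first diagonal block is the projection $L^{+/2}LL^{+/2}$. Its second diagonal block has norm at most $2$, because for $z\in\R^n$
\[
\sum_{e=\{i,j\}}\pi_e\Big(\frac{z_i}{\sqrt{t_i}}+\frac{z_j}{\sqrt{t_j}}\Big)^2\le2\sum_i\frac{z_i^2}{t_i}\sum_{e\ni i}\pi_e\le2\|z\|^2 .
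\]
The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so this matrix has norm at most $3$. It follows that $\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^T)^2\|\le9/A$. Lemma~\ref{lem.kls} provides values $\hat\xi_e\in\{0,1\}$ with
\[
\Big\|\sum_e(\hat\xi_e-\pi_e)\,u_eu_e^T\Big\|\le\frac{12}{\sqrt A}=\delta .
\]

Let $H$ consist of the edges with $\hat\xi_e=1$. The first diagonal block of the last matrix is $L^{+/2}(\Lt-L)L^{+/2}$. Both Laplacians vanish on $1_n$, so $\Lt\succeq(1-\delta)L$. The $i$th diagonal entry of the second block is $(D_i^H-\sum_{e\ni i}\pi_e)/t_i$, so \eqref{deg} holds. By Lemma~\ref{lem.weights} and \eqref{paramfacts},
\[
L_H\succeq\frac{\theta(1-\delta)}{1+\delta}L\succeq\frac{1-\ep}{\varphi(p)}L,\qquad D_i^H\le2t_i .
\]
The degree bounds follow from Lemma~\ref{lem.budget} with $\beta=1$, because $A=(72/\ep)^2$ and $\Db\ge1$.
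\end{proof}

\begin{remark}\label{rem.upper}
We note three consequences of Theorem~\ref{thm.upper}.
\begin{itemize}
\item For $\ep<1/2$, the choice $p=1/\ep$ gives a $(1-2\ep)$-ticket that keeps at most a fraction $C\ep^{-3}\Db^{-\ep}$ of the edges. Thus every network of sufficiently large average degree can lose any fixed percentage of its edges while each Laplacian eigenvalue drops by an arbitrarily small proportion. This extends the observation of \cite{SBB} to all such topologies.
\item The spectral gap in \cite{SBB} also accounts for negative eigenvalues of the mixing matrix. It equals $\sigma(Q_H)=\min\{\lambda(H),2-\|L_H\|\}$. By Gershgorin's theorem, $2-\|L_H\|\ge2/(1+\max_iD_i^H)$. With $p=1$ and $\ep=1/2$, the bounds \eqref{main} therefore give a subgraph with $\mathcal{O}(n)$ edges and $\sigma(Q_H)\ge\lambda(G)/C\ge\sigma(Q_G)/C$.
\item If $\lambda(G)$ is bounded below, then $c$-tickets of bounded maximum degree exist for every $c<1$. The star, for which $\lambda=1/n$, shows that the order $1/\lambda$ of the maximum degree cannot be improved.
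\end{itemize}
\end{remark}

\subsection{Lower Bounds}
A ticket need not preserve the weight of each edge, even on average. It may concentrate its edges on a few nodes and give neighboring nodes very different degrees. The next lemma shows that the degrees of any ticket nevertheless satisfy an aggregated form of the budget condition.

Suppose that $G$ consists of a set of \emph{core} nodes together with \emph{pendant pieces}. Each pendant piece is a connected component of the non-core nodes and is attached to a single core node. An edge between two core nodes is a core edge.

\begin{lem}\label{lem.cover}
Let $H$ be a $c$-ticket of such a graph and let $U$ be a set of core nodes. Set $z_i:=1+D_i^H$ for $i\in U$ and $z_i:=0$ for the other core nodes. Then the number of core edges of $H$ that meet $U$ is at least
\[
c\sum_{\text{\rm core edges }\{i,j\}\text{\rm\ of }G}w_{ij}\max\{z_i,z_j\}.
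\]
\end{lem}
\begin{proof}
For a set $S$ of core nodes, let $\chi_S$ be the indicator vector of $S$ together with its pendant pieces. Add the inequalities $\chi^TL_H\chi\ge c\,\chi^TL\chi$ for $\chi=\chi_S$ and for $\chi=\chi_{\{i\}}$, $i\in S$. Each core edge that meets $S$ is counted exactly twice, and no other edge is counted. Hence
\[
\sum_{\substack{e\in H\text{ core}\\ e\cap S\ne\emptyset}}w_e^H\ \ge\ c\sum_{\substack{e\in E\text{ core}\\ e\cap S\ne\emptyset}}w_e .
\]
Apply this to $S=\{i:z_i>h\}$ and integrate over $h>0$. The result is
\[
\sum_{\{i,j\}\in H\text{ core}}w^H_{ij}\max\{z_i,z_j\}\ \ge\ c\sum_{\{i,j\}\in E\text{ core}}w_{ij}\max\{z_i,z_j\}.
\]
By the definition of $w^H_{ij}$, each term on the left is at most one, and it vanishes unless the edge meets $U$.
\end{proof}

\begin{thm}\label{thm.lower}
Suppose that $p>1$ and $1/\varphi(p)<c<1$. There is a constant $a>0$, depending only on $c$ and $p$, such that for all sufficiently large $D$,
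\[
K(c,D)\ge aD^{1-1/p}\qquad\text{and}\qquad K_{\rm reg}(c,D)\ge aD^{1-2/p}.
\]
\end{thm}
\begin{proof}
Let $q=1$ for the first claim and $q=2$ for the second. By continuity, we can choose $y\in(0,1)$ such that
\begin{equation}\label{choosey}
\frac{c}{1+y^p}>\frac1{1+y^{p-1}}
\end{equation}
and $R:=y^{-p}$ is rational, say $R=v/u$ with integers $v>u\ge1$. Let $k$ be the largest even integer with $k(u+v)\le D$, and set
\[
D_-:=ku,\qquad D_+:=kv,\qquad\Delta:=D_-+D_+,\qquad J:=\lfloor q\log_R\Delta\rfloor .
\]
For large $D$, we have $D/2\le\Delta\le D$ and $J\ge2$.

\emph{The network.} The core consists of layers $V_0,\dots,V_J$ with $|V_j|=ku^{J-j}v^j$. For each $j<J$, divide $V_j$ into groups of size $D_-$ and $V_{j+1}$ into the same number of groups of size $D_+$. Pair the groups and join each pair by a complete bipartite graph. Call the resulting edge set $E_j$. In $E_j$, the nodes of $V_j$ have degree $D_+$ and those of $V_{j+1}$ have degree $D_-$. Arrange $V_J$ in a cycle and join each of its nodes to the $D_+/2$ nearest nodes on either side. The core is now connected.

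If $q=1$, attach $D_-$ leaves to each node of $V_0$. If $q=2$, attach $D_-/2$ pieces to each node $i\in V_0$. Each piece is a complete graph on $\Delta+1$ nodes with one edge removed, and the two endpoints of the removed edge are joined to $i$.

In both cases, the maximum degree is $\Delta$ and every core node has degree $\Delta$. Hence $\Db\le D$ and every core edge has weight $1/(\Delta+1)$. For $q=2$, the graph is regular. There are at most $|V_0|\Delta^q$ non-core nodes, and $R^J\le\Delta^q$, so
\begin{equation}\label{nbound}
n\le\Big(1+\frac{R}{R-1}\Big)|V_0|\,\Delta^q .
\end{equation}

\emph{The cascade.} Let $H$ be a $c$-ticket. Let $P$ be the number of its edges between $V_0$ and the pendant pieces. Since $H$ is connected, $P\ge|V_0|D_-/2$. Let $S_j$ be the number of edges of $H$ in $E_0\cup\dots\cup E_j$, with $S_{-1}:=0$.

Fix $0\le j<J$ and apply Lemma~\ref{lem.cover} with $U=V_0\cup\dots\cup V_j$. For an edge of $E_l$ with $l\le j$, we bound the maximum from below by the value of $z$ at the endpoint in $V_l$. With $\alpha:=cD_+/(\Delta+1)<1$, this gives
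\[
S_j\ \ge\ \alpha\sum_{i\in U}D_i^H\ =\ \alpha\,(P+S_{j-1}+S_j).
\]
Thus $S_j\ge g(P+S_{j-1})$ with $g:=\alpha/(1-\alpha)$, and by induction $S_{J-1}\ge g^JP$.

As $D\to\infty$, we have $\alpha\to cR/(1+R)=c/(1+y^p)$. By \eqref{choosey}, it follows that $g\ge y^{1-p}=R^{1-1/p}$ for large $D$. Since $R^J\ge\Delta^q/R$, the bound \eqref{nbound} shows that the average degree of $H$ is at least
\[
\frac{2S_{J-1}}{n}\ \ge\ \frac{D_-\,(\Delta^q/R)^{1-1/p}}{\big(1+\frac R{R-1}\big)\Delta^q}\ \ge\ aD^{1-q/p},
\]
where we used $D_-=\Delta/(1+R)$ and $D/2\le\Delta\le D$.
\end{proof}

The two theorems determine the exponent for every $c$.

\begin{cor}\label{cor.exact}
Fix $c\in(0,1)$ and let $D\to\infty$.
\begin{enumerate}
\item[$(i)$] If $c<1/2$, then $K(c,D)$ is bounded. If $c\ge1/2$, then $K(c,D)=D^{1-1/p_c+o(1)}$.
\item[$(ii)$] If $c<2\sqrt2-2$, then $K_{\rm reg}(c,D)$ is bounded. If $c\ge2\sqrt2-2$, then $K_{\rm reg}(c,D)=D^{1-2/p_c+o(1)}$.
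\end{enumerate}
\end{cor}
\begin{proof}
By Lemma~\ref{lem.phi}, $p_c$ is well defined, $1/\varphi(1)=1/2$ and $1/\varphi(2)=2\sqrt2-2$. The bounded cases follow from Theorem~\ref{thm.upper} with $p=1$ and $p=2$. In the remaining cases, every $p>p_c$ satisfies $c\,\varphi(p)<1$, so Theorem~\ref{thm.upper} applies with $\ep=1-c\,\varphi(p)$. Every $p\in(1,p_c)$ satisfies $c\,\varphi(p)>1$, so Theorem~\ref{thm.lower} applies. Let $p\to p_c$. If $p_c=1$, the trivial bound $K(c,D)\ge1$ suffices.
\end{proof}

\begin{remark}
The graphs in Theorem~\ref{thm.lower} have size polynomial in $D$. For each fixed $c>1/2$, some networks therefore need $n^{1+\Omega(1)}$ edges in every $c$-ticket. The proof tests $L_H\succeq cL$ only on indicator vectors, so Corollary~\ref{cor.exact} is unchanged if one asks only that every cut retain a fraction $c$ of its weight. The proof gives no lower bound for the weaker requirement $\lambda(H)\ge c\lambda(G)$.
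\end{remark}

\section{Adaptive Pruning for Consensus and Decentralized Optimization}\label{sec.adapt}
Theorem~\ref{thm.upper} uses the leverages, which are global quantities, and a nonconstructive rounding step. In this section, the nodes estimate the leverages from disagreement and round by independent sampling. We assume that they operate synchronously, know $n$, and have exchanged their degrees in $G$.

Algorithm~\ref{alg.adapt} works in cycles of doubling length. During a cycle, only the current pruned graph is used. Alongside the estimates $x_i$, the nodes run a consensus iteration on short auxiliary vectors $y_i$, to which they add noise. At the end of the cycle, they compare these vectors across all edges of $G$. A large disagreement indicates that the pruned graph connects the endpoints poorly at the current time scale. The parameters are \eqref{params} and
\begin{equation}\label{params2}
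A:=18\,\delta^{-2}\ln(2n),\qquad\nu:=\lceil66\ln(2n)\rceil,\qquad k_{\max}:=\lceil3\log_2n\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{CONSENSUS WITH BUDGETED PRUNING}}\label{alg.adapt}
\textbf{Inputs:} Graph $G$; parameters $p\ge1$ and $\ep\in(0,1)$; initial estimates $x_i\in\R^d$.
\begin{algorithmic}[1]
\STATE Let $H_0$ have no edges.
\FOR{$k=0,\dots,k_{\max}-1$}
\STATE Each node sets $y_i\leftarrow0\in\R^\nu$.
\FOR{$2^k$ rounds, at all nodes $i$ in parallel}
\STATE $x_i\leftarrow x_i+\frac12\sum_{e=\{i,j\}\in H_k}w_e^{H_k}(x_j-x_i)$.
\STATE $y_i\leftarrow y_i+\frac1{10}\sum_{e=\{i,j\}\in H_k}\frac{w_e}{\pi_e}(y_j-y_i)+\zeta_i$, with a fresh $\zeta_i\sim\mathcal N(0,I_\nu)$.
\ENDFOR
\STATE The endpoints of each $e=\{i,j\}\in E$ compute $r_e\leftarrow8w_e\|y_i-y_j\|^2/\nu$.
\STATE $(H_{k+1},\pi)\leftarrow\texttt{PRUNE}(G,r,A,\theta)$.
\ENDFOR
\STATE Continue with the update in Line 5 on $H_{k_{\max}}$.
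\end{algorithmic}
\end{algorithm}

The estimates are averaged with the lazy Metropolis-Hastings matrix $(I+Q_{H_k})/2$. The importance weights $w_e/\pi_e$ are used only for the auxiliary vectors. The graphs $H_k$ do not depend on the estimates, so they can be reused for other tasks.

\subsection{Convergence Analysis}
Let $\gamma_k:=2^{-k}$, and let $\Lt_k$ be the matrix \eqref{Lt} for $H_k$, with $\Lt_0=0$. We first show that the auxiliary disagreement measures a regularized effective resistance.

\begin{lem}\label{lem.noise}
Suppose that $\Lt_k\preceq10I$. Conditionally on the earlier cycles, the $\nu$ coordinates of the auxiliary vectors at the end of cycle $k$ form independent centered Gaussian vectors in $\R^n$. Their covariance $\Sigma_k$ satisfies
\[
(\Lt_k+\gamma_kI)^{-1}\preceq\Sigma_k\preceq20\,(\Lt_k+\gamma_kI)^{-1}.
\]
\end{lem}
\begin{proof}
With $\tau=2^k$, Line 6 gives $\Sigma_k=\sum_{j<\tau}(I-\Lt_k/10)^{2j}$. Let $s\in[0,1]$ be an eigenvalue of $\Lt_k/10$, and put $z:=1-(1-s)^2\in[s,2s]$. Since $(1-z)^\tau\le1/(1+\tau z)$, summing the geometric series yields
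\[
\frac1{10s+\gamma_k}\le\frac1{z+1/\tau}\le\sum_{j<\tau}(1-z)^j\le\min\Big\{\tau,\frac1s\Big\}\le\frac{20}{10s+\gamma_k}.\qedhere
\]
\end{proof}

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} in the following form. If $X_e$ are independent centered symmetric $n\times n$ matrices with $\|X_e\|\le1/A$ and $\|\sum_e\mathbb{E}X_e^2\|\le1/A$, then for $0<\delta\le1$
\begin{equation}\label{bern}
\mathbb{P}\Big(\Big\|\sum_eX_e\Big\|>\delta\Big)\le2n\exp(-\delta^2A/3).
\end{equation}

\begin{thm}\label{thm.protocol}
Suppose that Assumption~\ref{as.graph} holds and that Algorithm~\ref{alg.adapt} is run with the parameters \eqref{params} and \eqref{params2}. With probability at least $1-n^{-3}$:
\begin{enumerate}
\item[$(i)$] every $H_k$ satisfies the degree bounds of Theorem~\ref{thm.upper}, with $C$ replaced by $C\ln(2n)$;
\item[$(ii)$] every $H_k$ with $k\ge1$ and $2^k\ge1/\lambda(G)$ is a $\frac{1-\ep}{\varphi(p)}$-ticket. This includes $H_{k_{\max}}$.
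\end{enumerate}
Over the entire run, Lines 8 and 9 take $\mathcal{O}(\ep^{-1}\log^2n)$ rounds and send $\mathcal{O}(\ep^{-1}m\log^2n)$ scalars.
\end{thm}
\begin{proof}
Write $M_k:=L+\gamma_kI$. We maintain by induction that
\begin{equation}\label{inv}
\tfrac13M_k\preceq\Lt_k+\gamma_kI\preceq2M_k,\qquad\Lt_k\preceq10I .
\end{equation}
This holds for $k=0$ because $L\preceq2I$. Condition on a history for which \eqref{inv} holds at the start of cycle $k$.

\emph{The scores.} By Lemma~\ref{lem.noise}, $\frac12M_k^{-1}\preceq\Sigma_k\preceq60M_k^{-1}$. For $e=\{i,j\}$, the ratio $\|y_i-y_j\|^2/(b_e^T\Sigma_kb_e)$ is a chi-squared variable with $\nu$ degrees of freedom. By the Chernoff bound, it lies outside $[\nu/2,2\nu]$ with probability at most $2\exp(-\nu/11)\le2(2n)^{-6}$. Suppose that it lies in this interval for every edge. Since $M_k\preceq2M_{k+1}$ and $b_e^TM_k^{-1}b_e\le b_e^TL^+b_e$, we obtain
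\begin{equation}\label{scores}
w_eb_e^TM_{k+1}^{-1}b_e\le2w_eb_e^TM_k^{-1}b_e\le r_e\le960\,\ell_e .
\end{equation}

\emph{The sampling step.} Condition also on these scores, which determine the budget $t$ and the probabilities $\pi_e$. Let $\xi_e$ indicate that $e$ is retained, and define
\[
v_e:=\sqrt{w_e}\,M_{k+1}^{-1/2}b_e,\qquad X_e:=(\xi_e/\pi_e-1)\,v_ev_e^T .
\]
If $\pi_e=1$, then $X_e=0$. Otherwise $\pi_e\ge Ar_e\ge A\|v_e\|^2$ by \eqref{scores}. Hence $\|X_e\|\le1/A$ and $\sum_e\mathbb{E}X_e^2\preceq A^{-1}\sum_ev_ev_e^T\preceq A^{-1}I$. By \eqref{bern}, except with probability $2n(2n)^{-6}$,
\begin{equation}\label{twosided}
-\delta M_{k+1}\preceq\Lt_{k+1}-L\preceq\delta M_{k+1}.
\end{equation}
The degree of node $i$ in $H_{k+1}$ is a sum of independent indicators with mean $\sum_{e\ni i}\pi_e\le t_i$. By the scalar Bernstein inequality, it violates \eqref{deg} with probability at most $\exp(-\delta^2t_i/3)\le(2n)^{-6}$, where we used $t_i\ge A$.

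Suppose that \eqref{twosided} and \eqref{deg} hold. Then \eqref{twosided} gives the first part of \eqref{inv} for $k+1$. Lemma~\ref{lem.weights} and \eqref{paramfacts} give $\Lt_{k+1}\preceq5L_{H_{k+1}}\preceq10I$, which is the second part. Since $k_{\max}\le2n$, the probability of a failure in any cycle is at most $2n(2m+3n)(2n)^{-6}\le n^{-3}$.

\emph{The conclusions.} Suppose that no failure occurs. Claim $(i)$ follows from Lemma~\ref{lem.weights}, the bound \eqref{approx}, and Lemma~\ref{lem.budget} with $\beta=960$. If $\gamma_k\le\lambda$, then $M_k\preceq2L$ on the orthogonal complement of $1_n$. For $k\ge1$, \eqref{twosided} then gives $\Lt_k\succeq(1-2\delta)L$, and $(ii)$ follows from Lemma~\ref{lem.weights} and \eqref{paramfacts}. The last graph qualifies because $\lambda\ge n^{-3}$. Finally, each of the $k_{\max}$ pruning steps takes $\mathcal{O}(\ep^{-1}\log n)$ rounds and sends $\mathcal{O}(\nu+\ep^{-1}\log n)$ scalars per edge.
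\end{proof}

We obtain a guarantee for consensus that does not require the nodes to know $\lambda$.

\begin{cor}\label{cor.cons}
Suppose that Assumption~\ref{as.graph} holds, and run Algorithm~\ref{alg.adapt} with $p=1$ and $\ep=1/2$. Let $\x_T$ be the state after $T$ averaging rounds. With probability at least $1-n^{-3}$, for all initial states and all $T$,
\[
\|\x_T-\bar\x_0\|\le(1-\lambda/8)^{T-2/\lambda}\,\|\x_0-\bar\x_0\|.
\]
On this event, relative accuracy $\eta\in(0,1/2]$ is reached after $\mathcal{O}(\lambda^{-1}\log(1/\eta)+\log^2n)$ rounds in total, and the number of scalars sent is
\[
\mathcal{O}\Big((d+\log n)\,\frac{n\log n}{\lambda}\log\frac1\eta+m\log^2n\Big).
\]
\end{cor}
\begin{proof}
Each matrix $I-L_{H_k}/2$ preserves the average and has eigenvalues in $[0,1]$. Let $k_0$ be the least $k\ge1$ with $2^k\ge1/\lambda$. The cycles before $k_0$ contain $2^{k_0}-1\le2/\lambda$ averaging rounds. By Theorem~\ref{thm.protocol}$(ii)$, every later round uses a $\frac14$-ticket and contracts the error by the factor $1-\lambda/8$. By Theorem~\ref{thm.protocol}$(i)$, every averaging round uses $\mathcal{O}(n\log n)$ edges, each of which carries at most $d+\nu$ scalars in each direction. Adding the cost of the pruning steps completes the proof.
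\end{proof}

Lazy Metropolis-Hastings averaging on $G$ sends $\Theta(dm\lambda^{-1}\log(1/\eta))$ scalars from a worst-case initial state. Corollary~\ref{cor.cons} replaces $m$ by $n$ in this expression, up to logarithmic factors. The number of edges remains only in an additive term that is independent of $d$, $\lambda$ and $\eta$.

\subsection{Decentralized Optimization}
A ticket is a fixed graph, so methods designed for static networks run on it without modification. We illustrate this with an accelerated method.

\begin{assumption}[Local objectives]\label{as.f}
The functions $f_i$ are smooth and strongly convex with common constants, whose ratio is $\kappa$.
\end{assumption}

Let $W$ be a symmetric positive semidefinite matrix that is supported on the communication graph and has kernel spanned by $1_n$. Let $\chi$ be the ratio of its largest to its smallest nonzero eigenvalue. Under Assumption~\ref{as.f}, the method \texttt{OPAPC} of \cite{KSR} reaches squared distance $\eta$ to the solution with $\mathcal{O}(\sqrt\kappa\log(1/\eta))$ gradient evaluations per node and $\mathcal{O}(\sqrt{\kappa\chi}\log(1/\eta))$ multiplications by $W$. As in that paper, the initial error is suppressed inside the logarithm, and the function and spectral parameters needed for tuning are taken to be known.

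\begin{cor}\label{cor.opt}
Suppose that Assumptions~\ref{as.graph} and~\ref{as.f} hold. There is a spanning subgraph $H$, independent of the functions, on which \texttt{OPAPC} with $W=L_H$ solves \eqref{prob} to accuracy $\eta$ using $\mathcal{O}(\sqrt\kappa\log(1/\eta))$ gradient evaluations per node, $\mathcal{O}(\sqrt{\kappa/\lambda}\log(1/\eta))$ rounds, and
\[
\mathcal{O}\big(n\sqrt{\kappa/\lambda}\,\log(1/\eta)\big)
\]
vector messages. If $\lambda$ is known, Algorithm~\ref{alg.adapt} finds a subgraph with the same guarantees, up to a factor $\mathcal{O}(\log n)$ in the messages, with probability at least $1-n^{-3}$. This takes $\mathcal{O}(1/\lambda+\log^2n)$ rounds and $\mathcal{O}((n/\lambda+m)\log^2n)$ scalars.
\end{cor}
\begin{proof}
For a $\frac14$-ticket $H$, the matrix $L_H$ has $\chi\le8/\lambda$, and a multiplication by it sends two vectors per edge of $H$. The first claim follows from Theorem~\ref{thm.upper} with $p=1$ and $\ep=1/2$. For the second, run Algorithm~\ref{alg.adapt} with these parameters, omit Line 5, and stop at the graph $H_{k_0}$ from the previous proof. Theorem~\ref{thm.protocol} gives the stated bounds.
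\end{proof}

\section{Conclusion}\label{sec.conc}
We have shown that every connected network contains a subgraph with linearly many edges whose own Metropolis-Hastings Laplacian dominates almost half of the original one. Above one half, high degrees can force further high degrees, and the function \eqref{phi} gives the exact exponent of this growth. For regular networks, the same mechanism produces the threshold $2\sqrt2-2$. Disagreement measurements and a local computation of degree budgets attain the upper bounds up to a logarithmic factor.

Two questions remain open. First, our lower bounds use cuts that need not determine the second eigenvalue. We do not know whether $\mathcal{O}_\ep(n)$ edges always suffice for $\lambda(H)\ge(1-\ep)\lambda(G)$; for general networks we prove this only with $1/2-\ep$ in place of $1-\ep$. Second, the tickets of linear size come from an existence theorem, and it would be useful to have a decentralized protocol that avoids the additional factor $\log n$.

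\end{document}
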